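# The longest blocking chain in a Minkowski lens follows a marginal ray

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical lens of Bachmat, Erland, Frette and Kaupužs arranges fast and slow airplane passengers so that a continuum of blocking chains is tied to leading order. We ask which of them determines the boarding time. For $N$ independent, uniformly placed, paper-thin passengers and any fixed ratio $T>1$ of aisle-clearing times, we prove that only two curves survive as $N\to\infty$: the outermost refracted rays. Asymptotically, half of the passengers on the winning chain are slow, whatever the value of $T$. The mean boarding time is $2\sqrt N+\frac14(T^2-T+1)^{1/3}N^{1/6}(\ln N)^{2/3}+o(N^{1/6})$. The variance is $o(N^{1/3})$, as simulations had suggested, but the reduction is at most a power of $\ln N$.

*Introduction.*— A perfect glass lens gives all rays between object and image the same optical length, but only for one colour. A second colour breaks the tie, because the rays cross different amounts of glass. We show that random fluctuations act on a lens in Minkowski space like a second colour.

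Bachmat, Erland, Frette and Kaupužs [1] constructed such a lens to hide slow passengers in a boarding queue. Every point of their lens lies on a curve of maximal proper time. They reported a positive finite-size correction to the boarding time (see also [2]) and numerical evidence for a variance of smaller order than $N^{1/3}$. But which of the tied curves does a random queue choose?

The law of large numbers places longest chains near the set of maximal curves [3], without choosing among them. Earlier results on ties concern curves that are equivalent by symmetry. For uniform disk scheduling, Bachmat found a correction of order $N^{1/6}(\ln N)^{2/3}$ and predicted a reduced variance [4,5]. Sharp constants are known for the related maxima of Airy processes [6].

The rays of a lens are not equivalent. If $\tau$ is the aisle-clearing time, the length of a ray is $\int\tau\,ds$, while its upper tail is governed by $\int\tau^3ds$. The lens equalizes only the first integral. Among refracted rays, the second is largest at the rim. It is larger still for the curves guided along the lens border, but we will see that confinement to a curved border eliminates these.

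*Boarding process.*— The passengers are $N$ independent uniform points $z=(q,r)$ of the unit square, representing queue position and row. Write $z\le z'$ if both coordinates are ordered. Put $t=(q+r)/2$ and $x=(r-q)/2$. The proper time from $z$ to $z'$ is
$$d(z,z')=\sqrt{\Delta q\,\Delta r}=\sqrt{\Delta t^2-\Delta x^2}.$$

A *chain* is a totally ordered set of passengers, and its *weight* is the sum of their aisle-clearing times. The boarding time $L_N$ is the largest weight, and a *longest chain* is one that attains it. We draw a chain as a polygon from $A=(0,0)$ to $B=(1,1)$. The distance between two such curves is $\max_t|x_1(t)-x_2(t)|$. Throughout, $T>1$ is fixed, and $c,C>0$ denote constants that depend only on $T$.

Introduce polar coordinates $t=\rho\cosh\beta$, $x=\rho\sinh\beta$, and set
$$\beta_T=\operatorname{arccosh}T,\qquad \gamma=\tanh\beta_T,\qquad \ell_T=\frac1{2(T+1)}.$$
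The critical lens of [1] consists of $F=\{\rho\le\ell(\beta)\}$ and its mirror image $F'$ in the line $t=1/2$, where
$$\ell(\beta)=\begin{cases}\dfrac{T-1}{2(T\cosh\beta-1)},&|\beta|\le\beta_T,\\[2mm] \ell_T\,e^{-(|\beta|-\beta_T)/\gamma},&|\beta|\ge\beta_T.\end{cases}\tag{1}$$
Passengers have $\tau=1$ in the lens and $\tau=T$ outside it. We call the first part of $\partial F$ the *oval*, the other two parts the *guides*, and their junctions the *welds*. The oval and guides are the curves $r_T$ and $z_T$ of [1]. On the oval,
$$\rho=Tt-(T-1)/2.\tag{2}$$

Let $\bar x(\beta)=\ell(\beta)\sinh\beta$ and $x_T=\bar x(\beta_T)$. The derivative $\bar x'$ equals $(T-1)(T-\cosh\beta)/[2(T\cosh\beta-1)^2]$ on the oval and $\ell\cosh\beta\,(1-\tanh|\beta|/\gamma)$ on the guides. Thus $\bar x$ increases along the oval, and
$$|\bar x'(\beta)|\asymp\big||\beta|-\beta_T\big|\qquad(|\beta|\le\beta_T+1).\tag{3}$$

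For $|\beta|\le\beta_T$, the *ray* $\Gamma_\beta$ leaves $A$ with rapidity $\beta$, crosses the slow medium at constant $x=\bar x(\beta)$, and continues straight to $B$. Its fast and slow proper times are $2\ell$ and $(1-2\ell)/T$. Hence $\int\tau\,ds=1$, whereas
$$\int_{\Gamma_\beta}\tau^3ds=T^2-2(T^2-1)\ell(\beta)\le S-c(\beta_T-|\beta|),\qquad S=T^2-T+1.\tag{4}$$
The value $S$ is attained by the two *marginal rays* $\Gamma_{\pm\beta_T}$.

We will prove the following three statements as $N\to\infty$.

**(I) Location.** With probability tending to one, every longest chain is within $C\ln\ln N/\ln N$ of a marginal ray. If ties are broken uniformly, each marginal ray is chosen with probability tending to $1/2$.

**(II) Composition.** With probability tending to one, every longest chain has $(1+o(1))\,2\sqrt N/(T+1)$ fast passengers and asymptotically the same number of slow ones.

**(III) Boarding time.** Let $\mu_N=2\sqrt N+\frac14S^{1/3}N^{1/6}(\ln N)^{2/3}$. Then
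$$\frac{N^{1/3}}{(\ln N)^{C}}\le\operatorname{Var}L_N\le\mathbb E(L_N-\mu_N)^2\le C\,\frac{N^{1/3}(\ln\ln N)^2}{(\ln N)^{2/3}}.\tag{5}$$

*Chains in a uniform medium.*— For now, replace the passengers by a Poisson process of intensity $n^2\,dq\,dr$, with $n$ large. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Put
$$\lambda=(\ln n)^2,\qquad \delta=\lambda^{-6},\qquad \kappa=\delta n^{1/2},\qquad \sigma=\lambda(n\delta)^{1/3}=n^{1/3}/\lambda.$$

Let $\mathcal X_m$ be the largest number of points in a chain in a rectangle that contains $m^2$ Poisson points on average. We use three published facts.

First, $(\mathcal X_m-2m)/m^{1/3}$ converges to the Tracy–Widom law $F_2$, whose mean is $-1.77\ldots$, and [7, Lemma 7.1]
$$\mathbb P(|\mathcal X_m-2m|\ge ym^{1/3})\le Ce^{-cy}\qquad(m\ge1,\ y\ge0).\tag{6}$$

Second, Seppäläinen's rate function [8] gives, by superadditivity, a bound for all $m,\epsilon>0$:
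$$\mathbb P(\mathcal X_m\ge(2+\epsilon)m)\le e^{-mI(\epsilon)},\qquad I(\epsilon)=2\!\int_0^\epsilon\!\operatorname{arccosh}(1+\tfrac u2)\,du=\tfrac43\epsilon^{3/2}(1+O(\epsilon)).\tag{7}$$

Third, Bornemann's expansion of the Poissonized distribution [9, Sec. 4] gives
$$\mathbb P(\mathcal X_m>l)=1-F_2(y)+O(m^{-2/3}),\tag{8}$$
uniformly for integers $l=2m+ym^{1/3}$ with $0\le y\le\ln m$. Here $1-F_2(y)\sim e^{-4y^{3/2}/3}/(16\pi y^{3/2})$ as $y\to\infty$.

Let $X(z,z')$ be the largest *number* of points in a chain between $z$ and $z'$, not counting $z$. This quantity is superadditive. Write $\xi(z,z')=X(z,z')-2n\,d(z,z')$. Outside a negligible event,
$$|\xi(z,z')|\le\lambda\,[1+n\,d(z,z')]^{1/3}\quad\text{for all }z\le z'\text{ in }[-2,2]^2.\tag{9}$$
To see this, apply (6) with $y=\lambda/2$ to all rectangles on a grid of mesh $n^{-3}$, using monotonicity when $m<1$. Rounding any other rectangle inwards or outwards changes $nd$ by $O(n^{-1/2})$.

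Suppose that $z\le p\le z'$, and that $p$ is at distance $y$ from the segment $zz'$ in the rest frame of that segment. With $d=d(z,z')$, the inequality $\sqrt{u^2-y^2}\le u-y^2/(2u)$ and (9) give
$$X(z,p)+X(p,z')\le X(z,z')-ny^2/d+3\lambda(1+nd)^{1/3}.\tag{10}$$
In particular, if $nd\ge1$, a chain attaining $X(z,z')$ stays within $\lambda d^{2/3}n^{-1/3}$ of the segment in that frame.

*Chains along a wall.*— The guides will be reduced to the following situation. Let $s,y\in[0,1]$ be time and space coordinates. Consider a Poisson process whose intensity in the coordinates $s\mp y$ is at most $n^2$ everywhere, and at most $n^2(1-\gamma n^{-1/2})$ where $y\ge n^{-1/2}$. We claim that, outside a negligible event, every chain whose times lie in a subinterval of $[0,1]$ of length $\Delta$ has at most
$$(2n-\kappa)\Delta+C\lambda^4n^{1/4}\tag{11}$$
points. The proof collects the negative Tracy–Widom mean over many blocks, as is done for thin strips in [10–12]. The same block scale occurs for area-constrained chains [12].

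Enlarge the process to a uniform one of intensity $n^2$. Separately, enlarge its part in $y\ge n^{-1/2}$ to a uniform one of intensity $n^2(1-\gamma n^{-1/2})$. Assume (9) for both. Cut time into blocks of length $b=m/n$, where $m=\lambda^9n^{3/4}$. Let $X_j$ be the value of $X$ from $(s,y)=(jb,0)$ to $((j+1)b,0)$ in the first uniform process. The $X_j$ are independent copies of $\mathcal X_m$.

Draw the chain as a polygon, prolonged at constant $y$. Put $\epsilon=\lambda^{-4}$. In block $j$, consider the two time windows at distance between $\epsilon b$ and $2\epsilon b$ from an end of the block.

If the polygon stays in $y\ge n^{-1/2}$ throughout one window, apply (9) with the lower intensity there. The number of its points in the block is then at most
$$2m-\gamma\lambda^2m^{1/3}+C\lambda m^{1/3}\le X_j.$$

Otherwise it passes through points $z,z'$ with $y<n^{-1/2}$, one in each window. Replace its parts before $z$ and after $z'$ by optimal chains from $(jb,0)$ and to $((j+1)b,0)$. By (9), this loses at most $C/(\epsilon b)+C\lambda(\epsilon m)^{1/3}=o(m^{1/3})$ points. In both cases the block contributes at most $X_j+m^{1/3}/4$.

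The variables $\zeta_j=(X_j-2m)/m^{1/3}+5/4$ have uniformly exponential tails by (6), and mean at most $-1/4$ for large $n$. Hence $\mathbb Ee^{c\zeta_j}\le1$ for some $c>0$. By Markov's inequality, outside a negligible event every sum of consecutive $\zeta_j$ is at most $\lambda$. Any $J$ consecutive blocks therefore contribute at most $J(2m-m^{1/3})+\lambda m^{1/3}$. Since $m^{1/3}/b=\kappa$, applying (9) to the incomplete blocks at the ends proves (11).

*Chains inside the lens.*— Let $(q_*,r_*)$ be the weld with $x>0$. Its guide is straightened by the order-preserving coordinates
$$Q=\frac{\ell_T}{T}\Big(\frac q{q_*}\Big)^{1/(1+\gamma)},\qquad R=\frac{\ell_T}{T}\Big(\frac r{r_*}\Big)^{1/(1-\gamma)}.$$
On the guide, $Q=R=\rho/T$. Since $q_*r_*=\ell_T^2$ and $1-\gamma^2=T^{-2}$,
$$dq\,dr=(Q/R)^\gamma\,dQ\,dR,\qquad \rho^2=T^2QR\,(Q/R)^\gamma.\tag{12}$$

Let $G_+=\{Q\le R\le\ell_T/T\}$ be the slow region beside this guide, and let $G_-$ be its reflection in $x=0$. Define $U=\rho$ on $F$ and $U=T(Q+R)/2$ on $G_+$, and extend it symmetrically to $G_-$. Then $U$ is continuous, increases along chains, and satisfies $U\ge\rho$.

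The future boundary $\Sigma$ of $F\cup G_+\cup G_-$ lies in $t\le1/2$. It consists of the oval, the segment $\{r=r_*,\,q\le q_*\}$, and the reflection of that segment. The function $Q(q)$ is uniformly concave on $[0,q_*]$, with $Q'(q_*)=1$. Together with (2), this gives
$$U\le Tt-(T-1)/2-c\,(|x|-x_T)_+^2\quad\text{on }\Sigma.\tag{13}$$

Let $Y$ be the first point of a chain's polygon on $\Sigma$. The *excess* $\mathcal E(z,z')$ of a sub-arc of $[A,Y]$ is its weight minus $2n[U(z')-U(z)]$. We claim that, outside a negligible event, every chain has a point $P\in\partial F$ on the arc $[A,Y]$ such that
$$\mathcal E(A,Y)\le\xi(A,P)-\kappa\,[U(Y)-U(P)]+C\lambda n^{0.3}.\tag{14}$$
Thus a chain can gain appreciably from only one passage through $F$, and pays for any further progress before $\Sigma$.

Put $w=n^{-0.7}$. An *excursion* is a maximal sub-arc of $[A,Y]$ that runs through the interior of $F$. It is *long* if $\rho$ increases by at least $w$ along it, and *short* otherwise. The *main excursion*, if there is one, starts at $\rho<n^{-1/2}$ and ends at $\rho>n^{-1/2}$. We first show that
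$$\mathcal E(z,z')\le-\kappa\,[U(z')-U(z)]+C\lambda nw\tag{15}$$
for every arc that does not contain the main excursion and whose ends are not inside excursions.

The part with $U\le\lambda w$ weighs at most $C\lambda nw$, by (9) and $\rho\le U$. An excursion crossing the level $\lambda w$ ends at $\rho\le n^{-1/2}$, so its excess is at most $C\lambda n^{1/6}$. A final short excursion ending on the oval has excess at most $Cnw$. All these pieces have $\kappa\,\Delta U\le1$, and we may discard them.

Next consider a remaining long excursion, from $(\rho,\beta)$ to $(\rho',\beta')$. Put $\Delta=\rho'-\rho$, and let $d$ be the proper time between its ends. Since $\ln\ell$ is Lipschitz, $|\beta'-\beta|\ge c\ln(\rho'/\rho)\ge c\Delta/\rho'$. The identity $\Delta^2-d^2=2\rho\rho'[\cosh(\beta'-\beta)-1]$ then yields
$$\Delta-d\ge c\rho\Delta/\rho'\ge c\min(\rho,\Delta).$$
Let $M=n\min(\rho,\Delta)$, so that $M\ge nw$. Because the excursion is not the main one, we have $\Delta\le\rho$, or $\rho\ge n^{-1/2}$, or $\Delta\le n^{-1/2}$. In each case $\lambda(n\Delta)^{1/3}$ and $\kappa\Delta$ are $o(M)$. By (9), the excess of the excursion is at most
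$$-\kappa\Delta-c\,nw.\tag{16}$$

Remove the long excursions. A short excursion starting at $\rho\ge\lambda w$ cannot join opposite guides, because causality gives $|\beta'-\beta|\le\ln(\rho'/\rho)\le1/\lambda$. Each remaining arc therefore stays on one side, say $x>0$. It has its ends in $G_+$, and satisfies $R\ge w$ and $Q\le R+w$ throughout. In this region set
$$\tilde R=R+w+w\ln(R/w),\qquad s=\frac{\tilde R+Q}2,\qquad y=\frac{\tilde R-Q}2\ge0.$$
By (12), the intensity in the coordinates $Q,\tilde R$, divided by $n^2$, is
$$\Big(\frac QR\Big)^\gamma\frac R{R+w}\le\Big(\frac Q{R+w}\Big)^\gamma\le1-\gamma(R+w-Q).$$
Here $R+w-Q=2y-w\ln(R/w)$ is nonnegative, and is at least $n^{-1/2}$ when $y\ge n^{-1/2}$. Thus (11) applies. Giving every passenger weight $T$, we bound the excess of the arc by
$$-\kappa\,\Delta U+Tnw\,\Delta\ln R+C\lambda^4n^{1/4}.\tag{17}$$

On each side, the increments of $\ln R$ sum to at most $\ln n$. The number of arcs exceeds the number of long excursions by at most one. Since $nw\gg\lambda^4n^{1/4}$, summing (16) and (17) proves (15).

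If there is no main excursion, (14) follows with $P=A$. Otherwise let it run from $z$ to $P$. By (15) and (9), the weight of $[A,z]$ is at most $X(A,z)+C\lambda nw$. By superadditivity, the weight of $[A,P]$ is at most $X(A,P)+C\lambda nw$. Applying (15) to $[P,Y]$ completes the proof of (14).

*Competition between rays.*— Define the levels
$$a(v)=2n+(Sn)^{1/3}(3v/4)^{2/3}.$$
We now prove that, for $1\le v\le5\ln n$ and $0\le\eta\le1$,
$$\mathbb P\left(\begin{array}{c}\text{some chain at distance}\ge\eta\text{ from both}\\ \text{marginal rays has weight}\ge a(v)\end{array}\right)\le\lambda^Cn^{1/3}e^{-(1+c\eta)v}.\tag{18}$$

Apply (14) and its mirror image to obtain points $P\le Y\le Y'\le P'$ on the chain. Write
$$\xi_1=\xi(A,P),\qquad \xi_2=\xi(Y,Y'),\qquad \xi_3=\xi(P',B),$$
and $(\tau_1,\tau_2,\tau_3)=(1,T,1)$. The middle arc weighs at most $TX(Y,Y')$. Using (13) and $d\le\Delta t-\Delta x^2/2$, we obtain
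$$\text{weight}\le2n+\sum_i\tau_i\xi_i-D+\sigma,\tag{19}$$
where
$$D=n[x(Y)-x(Y')]^2+\Big\{\kappa[U(Y)-U(P)]+cn(|x(Y)|-x_T)_+^2\Big\}+\Big\{\text{mirror terms}\Big\}.$$

Suppose that the weight is at least $2n$. Then $D\le C\lambda n^{1/3}$ by (9). If $P\ne Y$, then $P$ is not on the oval, so $U(P)<\ell_T$. The point $Y$ is on the oval or within $C\lambda n^{-1/3}$ of a weld, so $U(Y)\ge\ell_T-C\lambda n^{-1/3}$. Moreover $U(Y)-U(P)\le C\lambda^7n^{-1/6}$. Since $\ell$ decreases in $|\beta|$ and $\ell'(\beta_T)\neq0$, both points are within $C\lambda^7n^{-1/6}$ of a weld. It is the same weld, because $P\le Y$.

Put $H=\lambda^{15}n^{-1/3}$. Let $\beta$ and $\beta'$ be the rapidities of $P$ and of the mirror image of $P'$. Whether or not $P=Y$ and $P'=Y'$, Eq. (3) shows that the quadruple is *aligned*: its four $x$-coordinates differ by at most $H$, and $|\beta|,|\beta'|\le\beta_T+\sqrt H$. In particular, $|\beta-\beta'|\le C\sqrt H$.

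The whole chain is within $Cn^{-c}$ of the polygon $APP'B$. Indeed, the main excursion starts at a point of a guide with $q,r\le Cn^{-(1-\gamma)/2}$. If it deviates by $y$ from the segment $AP$, then (10) lowers the bound (19) by $cny^2-C\lambda n^{1/3}$, so $y\le H$. The same holds for its mirror counterpart. A deviation $y$ of the middle arc from $x(Y)$ limits that arc to $2n\Delta t-ny^2+C\lambda n^{1/3}$ points, so again $y\le H$.

For a chain as in (18), it follows from (4) that
$$d(A,P)+T^3d(Y,Y')+d(P',B)\le S-c\eta+Cn^{-c}.\tag{20}$$

Divide the aligned quadruples satisfying (20) into *cells*. A cell specifies $\beta,\beta',x(Y),x(Y')$ to accuracy $h=\delta n^{-1/3}$, and $t(Y),t(Y')$ to accuracy $\lambda^{-30}$. If $u=\big||\beta|-\beta_T\big|$, then (3) confines $\beta'$ to an interval of length $CH/(u+\sqrt H)$. The number of cells is therefore at most
$$\lambda^Ch^{-2}\int_0^{\beta_T}\frac{H\,du}{u+\sqrt H}\le\lambda^{C'}n^{1/3}.\tag{21}$$
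The degeneracy of the lens at the welds thus costs only a logarithm.

In each cell, fix a representative and prolong its segments $AP$, $YY'$ and $P'B$ by proper time $\delta$ at every end other than $A$ and $B$. This is the stepping-back device of [10]. Let $d_i$ be the prolonged lengths, and let $\hat\xi_i$ be the corresponding values of $\xi$.

Suppose first that the representative has $t(Y')-t(Y)\ge\delta$. Its middle segment has slope at most $H/\delta$, so all endpoints in the cell lie within $O(h)$ of the respective segments. Join these endpoints to the prolonged ends by optimal chains. Superadditivity and (9) give, throughout the cell,
$$\xi_i\le\hat\xi_i+Cnh^2/\delta+C\lambda(n\delta)^{1/3}\le\hat\xi_i+C_1\sigma.$$
If instead $t(Y')-t(Y)<\delta$, the outer segments are treated in the same way, (9) gives $\xi_2\le C_1\sigma$ directly, and we set $d_2=\delta$.

In both cases $\sum\tau_i^3d_i\le S-c\eta+C\delta$. For $0<k\le2\lambda n^{1/3}$, Eq. (7) gives, up to a negligible term,
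$$\mathbb P(\xi_i\ge k+C_1\sigma\text{ somewhere in the cell})\le2\exp\Big(-\frac{4k^{3/2}}{3\sqrt{nd_i}}\Big).\tag{22}$$

Given a chain as in (18), round $(\xi_i-C_1\sigma)_+$ down to a multiple $k_i$ of $\sigma$. There are at most $C\lambda^6$ possible triples, and (19) gives $\sum\tau_ik_i\ge a(v)-2n-C\sigma$. The events in (22) with $k=k_i>0$ are increasing. They are witnessed by disjoint sets of points, because $P\le Y\le Y'\le P'$.

By the van den Berg–Kesten inequality for Poisson processes [13], the probability that increasing events occur disjointly is at most the product of their probabilities. Hölder's inequality bounds the resulting exponent:
$$\frac43\sum_i\frac{k_i^{3/2}}{\sqrt{nd_i}}\ge\frac43\,\frac{(\sum\tau_ik_i)^{3/2}}{(n\sum\tau_i^3d_i)^{1/2}}\ge(1+c\eta)v-C.\tag{23}$$
Summing over cells and triples proves (18).

*Chain construction.*— The matching lower bound is that, for $1\le v\le\frac12\ln n$ and up to a negligible term,
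$$\mathbb P(\text{no chain has weight}\ge a(v))\le\exp(-\lambda^{-C}n^{1/3}e^{-v}).\tag{24}$$

Choose at least $\lambda^{-14}n^{1/3}$ rays with rapidities in $[\beta_T-2\delta,\beta_T-\delta]$, spaced $\lambda^8n^{-1/3}$ apart. In the sector $|\beta|\le\beta_T$, the complement of $F$ is given by $f>0$, where $f=Tt-(T-1)/2-\rho$. Along the middle segment of a chosen ray, $\partial_tf=T-\cosh\beta\ge c\delta$. Consequently, the point of that segment at time $u$ from its nearer end is the centre of a slow disc of radius $c\delta u$.

Trim proper time $\delta$ from both ends of each of the three segments of every ray. Surround what remains by tubes of half-width $\lambda n^{-1/3}$ in the rest frames. The outer tubes lie in the lens and the middle tubes lie outside it. The spacing and (3) make all the tubes disjoint.

Fix a ray with trimmed lengths $d_i$, and put $\tilde S=\sum\tau_i^3d_i=S+O(\delta)$. Set
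$$k_i=[a(v)-2n+C_2\sigma]\,\tau_i^2d_i/\tilde S.$$
Call the ray *successful* if, for each $i$, tube $i$ contains a chain of at least $2nd_i+k_i$ points between the ends of its segment. This choice of $k_i$ gives equality in Hölder's inequality, so the left side of (23) equals $v+O(1)$.

By (10), the restriction to tubes matters only on a negligible event. Since $e^{-v}\ge n^{-1/2}$, the error term in (8) is harmless, and each ray succeeds with probability at least $cv^{-3}e^{-v}$. Different rays succeed independently. The right side of (24) therefore bounds the probability that none succeeds.

It remains to fill the six trimmed gaps of a successful ray. By (9), each fast gap carries a chain of weight at least $2n\delta-C\sigma$. Split each slow gap into pieces whose time from the oval runs over $[u,2u]$, for $u=\delta/2,\delta/4,\ldots$ with $u\ge n^{-3/4}$. An optimal chain across such a piece deviates by at most $\lambda u^{2/3}n^{-1/3}=o(\delta u)$, so all its passengers are slow. Summing (9) over the pieces gives weight at least $2Tn\delta-C\sigma$.

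Since $\int\tau\,ds=1$ on the ray, the total weight is at least $2n+\sum\tau_ik_i-C\sigma$. This is at least $a(v)$ when $C_2$ is large, which proves (24).

*Lens convergence rates.*— We return to exactly $N=n^2$ passengers. Outside a negligible event, they can be sandwiched between Poisson processes of intensities $N\pm N^{0.6}$. This changes $a(v)$ by $O(n^{0.2})$, which amounts to changing $v$ by $o(1)$. The existence of a chain with a given weight and location is an increasing event. Hence (18) and (24) hold for $N$ passengers.

Let $v_0=\frac13\ln n$. Then $a(v_0)=\mu_N$, and
$$\theta:=a'(v_0)=S^{1/3}N^{1/6}(\ln N)^{-1/3}.$$
For large $C_3$, Eq. (24) makes the event $L_N<a(v_0-C_3\ln\lambda)$ negligible. Equation (18) with $\eta=0$ gives
$$\mathbb P\big(L_N\ge a(v_0+C_3\ln\lambda+y)\big)\le e^{-y}$$
for $y\ge0$, as long as the argument of $a$ is at most $5\ln n$. Beyond that level, the probability is at most $\lambda^Cn^{-14/3}$, while $L_N\le Tn^2$ always. Since $a$ is concave, integrating these tails gives $\mathbb E(L_N-\mu_N)^2\le C\theta^2\ln^2\lambda$. This is the upper bound in (5).

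In particular, $|\mathbb EL_N-\mu_N|\le C\theta\ln\lambda$. For large $C_4$, the level $a(v_0+C_4\ln\lambda)$ therefore exceeds $\mathbb EL_N+\theta$. By (24), it is reached with probability at least $\lambda^{-C}$. Thus $\operatorname{Var}L_N\ge\theta^2\lambda^{-C}$, which completes (III).

For (I), take $v=v_0-C_3\ln\lambda$ and $\eta=C_5\ln\lambda/\ln n$ in (18). For large $C_5$ the right side tends to zero, while $L_N\ge a(v)$ outside a negligible event. Symmetry under $x\mapsto-x$ gives the probabilities $1/2$.

For (II), note that the fast and slow proper times of a marginal ray both equal $1/(T+1)$. Let a longest chain have $N_f$ fast and $N_s$ slow passengers. The outer segments of the ray lie in the interior of the lens, apart from their ends. Hence (I), together with (9) for the larger Poisson process, gives
$$N_f+N_s\le\frac{4n}{T+1}+o(n),\qquad N_s\le\frac{2n}{T+1}+o(n).$$
The first bound plus $T-1$ times the second reads $L_N\le2n+o(n)$. Since $L_N\ge2n$ with probability tending to one, both bounds are asymptotic equalities. This proves (II).

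*Extensions and open problems.*— Our error bounds decay only logarithmically. The number of competing rays is $N^{1/6}$ up to logarithmic factors, and $N^{1/6}$ is only about 15 for the $10^7$ passengers of the chains displayed in [1]. The results should therefore not be read as numerical predictions at that size. We have not identified a limit law for $L_N$, or the exact power of $\ln N$ in its variance.

Reshaping a critical lens made of two media cannot equalize $\int\tau^3ds$. A maximal curve with slow proper time $g$ has $\int\tau^3ds=1+T(T^2-1)g$. The diagonal has $g=0$, while every bent maximal curve must have $g>0$. Opticians correct colour by adding a second kind of glass. Whether a third group of passengers can similarly restore the tie between rays remains open.
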